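\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathscr{F}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Polynomial Repellers That Trap Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recursion $X_{n+1}=X_n+a_n(F(X_n)+\xi_{n+1})$, where the $\xi_n$ are uniformly non-degenerate martingale differences with a bounded exponential moment. For $d\geq3$ we give an explicit polynomial vector field on $\R^d$ for which the origin is a global repeller. Nevertheless, for every such noise and for $a_n=n^{-\gamma}$ with any $\gamma\in(0,1)$, the process started late and near the origin converges to it with probability close to one.

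We also determine which step sizes are safe. Suppose that $d\geq3$, that $a_n$ decreases at least polynomially, and that $na_n$ is nondecreasing. Then every repelling equilibrium of every smooth field is a.s.\ avoided if and only if $na_n$ is bounded. In the plane, for smooth repellers with $|F(x)|$ comparable to $|x|^k$ and $k\geq3$ odd, the exact threshold in $\gamma$ is $\frac12+\frac1{2k}$. This is the value found by Karatapanis for one-dimensional saddles, but the two regimes are exchanged. The fields we construct are not gradients.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, degenerate equilibria, repellers, heteroclinic cycles

\section{Introduction}

Given a vector field $F$ on $\R^d$ with $F(0)=0$, consider the stochastic approximation
\begin{equation}\label{eq:SA}
X_{n+1}=X_n+a_n\big(F(X_n)+\xi_{n+1}\big),
\end{equation}
adapted to a filtration $\FF_n$. Throughout the paper we assume that, for some constant $M$,
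\begin{equation}\label{eq:noise}
E(\xi_{n+1}|\FF_n)=0,\qquad E(e^{|\xi_{n+1}|/M}|\FF_n)\leq M,\qquad
\Sigma_n:=E(\xi_{n+1}\xi_{n+1}^{T}|\FF_n)\succeq M^{-1}I .
\end{equation}
This covers Gaussian noise, and bounded noise that excites every direction uniformly. The step sizes are positive, deterministic and \emph{regular}: $a_n$ is nonincreasing, $na_n$ is nondecreasing, and $a_n=O(n^{-c})$ for some $c>0$. The main example is $a_n=n^{-\gamma}$ with $\gamma\in(0,1]$.

A basic problem is to decide which equilibria of the mean flow $\dot x=F(x)$ can be limits of $X_n$. Under the usual hypotheses, linearly unstable equilibria cannot \cite{Pem90,BD96,Ben99,RT23}. For degenerate equilibria the answer depends on the step size. Building on \cite{Pem91}, Karatapanis \cite{Kar18} treated one-dimensional saddles, where $F(x)$ is comparable to $|x|^k$, and found the threshold
\[
\tilde\gamma=\frac12+\frac1{2k}.
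\]
The saddle is avoided when $1/2<\gamma<\tilde\gamma$, and it is a possible limit when $\gamma>\tilde\gamma$. In that setting, then, one escapes by lowering $\gamma$, that is, by keeping more noise in the system.

We ask how much of this survives in several dimensions, and we test it on the equilibria that should be the easiest to escape. Call the origin a \emph{repeller} if it is asymptotically stable for $\dot x=-F(x)$. Call it a \emph{global repeller} if, in addition, every nonzero solution of $\dot x=F(x)$ tends to $0$ in backward time and to infinity in forward time (possibly in finite time). The introduction of \cite{Kar18} records the usual expectation that repellers are not limits. For square-summable steps this is a theorem when $\langle x,F(x)\rangle\geq0$ near $0$ for some inner product; see Tarr\`es \cite{Tar00} and Raimond and Tarr\`es \cite[Theorem 2.2.1]{RT23}. That condition covers all repellers on the line, and all those whose eigenvalues have positive real parts.

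Convergence to an unstable point is known to occur when the noise vanishes there, as for the two-armed bandit \cite{LPT04} and in the examples of \cite{ZLSU22}. Li and Hu \cite{LH26} give a nonsmooth example with bounded noise, and show that Gaussian noise avoids the points they consider. In our main examples the field is a polynomial, and the noise may be standard Gaussian.

We say that the origin \emph{traps} the process if there are radii $\rho_N>0$ and numbers $\varepsilon_N\to0$ such that
\[
\PP(X_n\to0\,|\,\FF_N)\geq1-\varepsilon_N\quad\text{on the event }\{|X_N|\leq\rho_N\},
\]
however the recursion is started at or before time $N$. In that case the process started from $0$ at a late time converges to $0$ with probability close to one. If the noise is i.i.d.\ with full support, it also follows that $\PP(X_n\to0)>0$ for every starting point and every starting time.

\subsection{Results in the plane}

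We keep the hypothesis that $|F(x)|$ is comparable to $|x|^k$. We first state the non-convergence result.

\begin{thm}\label{thm:planeNC}
Let $d=2$, and let $F$ be $C^\infty$ with $c|x|^k\leq|F(x)|\leq C|x|^k$ near the origin, for some integer $k\geq2$ and constants $c,C>0$. Suppose that the origin is a repeller. If $a_n=n^{-\gamma}$ and $\frac12+\frac1{2k}\leq\gamma\leq1$, then $\PP(X_n\to0)=0$.
\end{thm}

The range of $\gamma$ cannot be enlarged. Write $x^\perp=(-x_2,x_1)$.

\begin{thm}\label{thm:planeC}
Let $k\geq3$ be odd, and suppose that $\Sigma_n$ equals a fixed matrix $\Sigma$. For $\epsilon>0$, the polynomial field
\begin{equation}\label{eq:plane}
F(x)=|x|^{k-3}\Big[(x_2^2+\epsilon|x|^2)\,x^\perp+x_1x_2\,x\Big]+|x|^{2k+2}x
\end{equation}
satisfies the hypotheses of Theorem \ref{thm:planeNC}, and the origin is a global repeller. If $\epsilon$ is small enough, depending on $k$ and $\Sigma$, then the origin traps the process for $a_n=n^{-\gamma}$ and every $\gamma\in(\frac12,\frac12+\frac1{2k})$.
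\end{thm}

So the exponents that guarantee escape in \cite{Kar18} are the ones that produce convergence here. The reason is as follows. The leading part of \eqref{eq:plane} has closed orbits shaped like a peanut, and the flow lingers at the waist, where the orbit is concave. There a centered random step leads, on average, to a smaller orbit. This pulls the process in to the scale $a_n^{1/(k+1)}$. That scale is below the square root of the remaining variance $\sum_{m\geq n}a_m^2$ exactly when $\gamma<\tilde\gamma$.

\subsection{Results in higher dimensions}

Let $d\geq3$, and split the coordinates into three nonempty blocks, $x=(x_1,x_2,x_3)$. Put $u_i=|x_i|^2$ and $S=|x|^2$, with indices taken modulo $3$. The next theorem is our main example.

\begin{thm}\label{thm:main}
For the polynomial field of degree nine with blocks
\begin{equation}\label{eq:nine}
F_i(x)=\Big[6S^2(u_{i+1}-2u_{i-1})+5S(u_1u_2+u_2u_3+u_3u_1)+9u_1u_2u_3+S^4\Big]x_i ,
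\end{equation}
the origin is a global repeller. It traps the process for every noise satisfying \eqref{eq:noise} and all regular step sizes with $na_n/(\log n)^3\to\infty$. In particular it does so for $a_n=n^{-\gamma}$ and every $\gamma\in(0,1)$. One may take $\rho_N=c/\sqrt{\log N}$.
\end{thm}

The only exponent left out is $\gamma=1$, and no example can include it. In fact the safe step sizes can be described exactly.

\begin{thm}\label{thm:dich}
Let the step sizes be regular.
\begin{enumerate}
\item If $na_n$ is bounded, then $\PP(X_n\to0)=0$ in every dimension, whenever $F$ is $C^1$ and the origin is a repeller.
\item If $na_n\to\infty$ and $d\geq3$, there is a $C^\infty$ field for which the origin is a global repeller and traps the process for every noise satisfying \eqref{eq:noise}. If $na_n\geq(\log n)^\eta$ for some $\eta>0$ and all large $n$, the field can be taken to be a polynomial.
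\end{enumerate}
\end{thm}

Here is the idea behind \eqref{eq:nine} when $d=3$. The direction of $x$ follows a heteroclinic cycle through the three axes. Each move from one axis to the next shrinks $|x|$ by a fixed factor, while during a stay near an axis $|x|$ grows very slowly. Along the mean flow the stays lengthen geometrically, and the slow growth eventually wins. The noise cuts every stay down to a length of order $\log n$, in the natural time scale, and then the shrinking wins. Only the logarithm of the noise level enters, so the value of $\gamma<1$ plays no role.

Several ingredients are borrowed. The cycle is that of May and Leonard \cite{ML75}, in the coordinates of \cite{BuH80,GH88}. The fact that noise limits the time spent near its saddles goes back to Busse and Heikes \cite{BuH80} and Stone and Holmes \cite{SH90}; see \cite{Bak11} for a rigorous theory. It is also known that additive noise of constant strength can stabilize an explosive flow \cite{Sch93,AKM12,HM15}, and the leading part of \eqref{eq:plane} is a modification of the flow $\dot z=z^2$ studied in \cite{HM15}. Both convergence proofs use perturbed Lyapunov functions, as in \cite{KY03}. Finally, part 1 of Theorem \ref{thm:dich} rests on the shadowing argument of Bena\"{\i}m and Hirsch \cite{BH96,Ben99}, which is applied to degenerate equilibria in \cite{Ben16}. We include a short proof of it, but the new content of that theorem is part 2. We do not decide whether part 2 holds for $d=2$.

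Section \ref{sec:prelim} contains two general lemmas. Section \ref{sec:plane} treats the plane, and Section \ref{sec:high} treats higher dimensions.

\section{Preliminary results}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. We write
\[
L=L_n=\log n,\qquad s_n=\sqrt n\,a_n,\qquad \Sigma:\nabla^2\Phi=\operatorname{tr}(\Sigma\nabla^2\Phi).
\]
Regular step sizes satisfy $a_n\geq a_1/n$, and $n/m\leq a_m/a_n\leq1$ for $m\geq n$. By \eqref{eq:noise}, the matrices $\Sigma_n$ lie in a fixed compact set of positive definite matrices.

The first lemma is the last step of both non-convergence proofs. It says that the process cannot remain on the scale $s_n$ if the drift on that scale is no stronger than the noise.

\begin{lemma}\label{lem:escape}
Suppose that $|F(x)|\leq C|x|^k$ near $0$ for some $k\geq1$, that $s_n\to0$, and that $na_ns_n^{k-1}$ is bounded. Let $A\in\FF_\infty$. Suppose that for all large $n$ there is a random variable $W_n\geq0$ with $|X_n|\leq W_n$ on $A$ and $E(W_n|\FF_n)\leq Cs_n$. Then $\PP(A)=0$.
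\end{lemma}

\begin{pf}
We have $|X_n|\,\PP(A|\FF_n)\leq Cs_n$. By L\'evy's zero-one law, $|X_n|=O(s_n)$ a.s.\ on $A$. Hence, a.s.\ on $A$,
\begin{equation}\label{eq:bdd}
\Big|\sum_{m=n}^{2n-1}a_m\xi_{m+1}\Big|\leq|X_n|+|X_{2n}|+O(na_ns_n^k)=O(s_n).
\end{equation}
Let $U_n$ be the first coordinate of this sum, divided by $s_n$. By \eqref{eq:noise}, the first coordinate of the noise satisfies $e^{ct^2}\leq E(\exp(t\xi^{(1)}_{m+1})|\FF_m)\leq e^{Ct^2}$ for small $|t|$. The coefficients $a_m/s_n$ lie between $\frac12n^{-1/2}$ and $n^{-1/2}$. So for each $\mu>0$ and all large $n$,
\[
E(e^{\mu U_n}|\FF_n)\geq e^{c\mu^2/4},\qquad E(e^{2\mu U_n}|\FF_n)\leq e^{4C\mu^2}.
\]
By the Paley--Zygmund inequality, $\PP(U_n\geq c\mu/4-\mu^{-1}\log2\,|\,\FF_n)\geq\frac14e^{-4C\mu^2}$. Apply the conditional Borel--Cantelli lemma along $n=2^j$, and let $\mu\to\infty$. This gives $\limsup U_n=\infty$ a.s., so \eqref{eq:bdd} forces $\PP(A)=0$.
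\end{pf}

In the convergence proofs we replace $\xi_{n+1}$, for $n\geq N$, by $\xi_{n+1}1\{|\xi_{n+1}|\leq L_n^2\}$. By \eqref{eq:noise}, the conditional probability given $\FF_N$ that this changes the process is at most $\sum_{n\geq N}Me^{-L_n^2/M}$, which tends to $0$. It is therefore enough to show that the origin traps this \emph{truncated process}. We keep the notation $\Sigma_n$ for the original covariance, and we set
\[
\mathcal L_n\Phi=F\cdot\nabla\Phi+\frac{a_n}2\,\Sigma_n:\nabla^2\Phi .
\]

\begin{lemma}\label{lem:taylor}
Consider the truncated process at a large time $n$, and suppose that $|F(X_n)|\leq1$. Let $\Phi$ be $C^3$ on the closed ball of radius $2a_nL_n^2$ about $X_n$, with $|\nabla^j\Phi|\leq D_j$ there for $j=1,2,3$. Then $X_{n+1}$ lies in this ball, and $Z=\Phi(X_{n+1})-\Phi(X_n)$ satisfies
\begin{align*}
E(Z|\FF_n)&=a_n\mathcal L_n\Phi(X_n)+O\big(a_n^2|F(X_n)|^2D_2+a_n^3(D_1+D_2+D_3)\big),\\
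E(Z^2|\FF_n)&\leq Ca_n^2D_1^2 .
\end{align*}
The constants depend only on $M$ and $d$.
\end{lemma}

\begin{pf}
Truncation changes the first two conditional moments of the noise by less than any power of $1/n$, and $a_n\geq a_1/n$. So the increment $\Delta=X_{n+1}-X_n$ satisfies $|\Delta|\leq2a_nL_n^2$ and
\[
E(\Delta|\FF_n)=a_nF+O(a_n^3),\quad E(\Delta\Delta^T|\FF_n)=a_n^2(\Sigma_n+FF^T)+O(a_n^3),\quad E(|\Delta|^3|\FF_n)\leq Ca_n^3,
\]
where $F=F(X_n)$. Both claims follow from Taylor's formula.
\end{pf}

\section{The planar model}\label{sec:plane}

In this section $a_n=n^{-\gamma}$ with $\gamma>1/2$, and $(r,\theta)$ are polar coordinates. The remaining variance $\sum_{m\geq n}a_m^2$ is comparable to $s_n^2$.

\subsection{Analysis of $X_n$ when $\frac12+\frac1{2k}\leq\gamma$}

Here we prove Theorem \ref{thm:planeNC}. The main step is to find a Lyapunov function that behaves like $|x|$.

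\begin{lemma}\label{lem:gauge}
Let $F$ be as in Theorem \ref{thm:planeNC}. There are $r_0>0$ and a smooth function $u$ on $[0,r_0]\times(\R/2\pi\mathbb Z)$ such that $h=re^{u(r,\theta)}$ satisfies $F\cdot\nabla h\geq0$ for $0<r\leq r_0$.
\end{lemma}

\begin{pf}
After division by $r^{k-1}$, the mean flow becomes
\[
r'=rR(r,\theta),\qquad\theta'=\Omega(r,\theta),
\]
where $R$ and $\Omega$ are smooth across $r=0$. Since $|F|\geq cr^k$, the functions $R_0=R(0,\cdot)$ and $\Omega_0=\Omega(0,\cdot)$ have no common zero.

Suppose first that $\Omega_0$ has a zero. At every zero $\theta_0$ we have $R_0(\theta_0)>0$. Otherwise the stable subspace of the equilibrium $(0,\theta_0)$ would not be contained in $\{r=0\}$. The stable manifold theorem would then give a nonzero solution tending to the origin in forward time, which is impossible for a repeller. Hence $R_0+K\Omega_0^2\geq2c$ for some $K,c>0$.

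Because $\Omega_0$ is Lipschitz and has a zero, $\int_0^{2\pi}(\Omega_0^2+\delta)^{-1/2}d\theta\to\infty$ as $\delta\downarrow0$. So we can choose $\delta>0$ and $t\in[-c,c]$ such that $K\Omega_0+t(\Omega_0^2+\delta)^{-1/2}$ has mean zero. Let $u(\theta)$ be a primitive of this function. Then $(\log h)'=R+u_\theta\Omega\geq c-O(r)$, as required.

Suppose now that $\Omega_0$ has no zero. After a reflection we may assume $\Omega_0>0$. For small $r$ and $|\theta|\leq3\pi$, let $\rho(r,\theta)$ be the radius at which the lifted orbit through $(r,\theta)$ meets $\{\theta=0\}$. Then $I=\log\rho$ is constant along orbits, and $I-\log r$ is smooth up to $r=0$. The origin is a repeller, so the return map increases small radii. This means that $I(r,\theta-2\pi)>I(r,\theta)$ for $\theta\in[0,2\pi]$. Take a smooth nondecreasing $\beta$ on $[0,2\pi]$, equal to $0$ near $0$ and to $1$ near $2\pi$, and put
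\[
\log h=(1-\beta(\theta))\,I(r,\theta)+\beta(\theta)\,I(r,\theta-2\pi).
\]
This function extends smoothly and periodically in $\theta$. Its derivative along the flow is $\beta_\theta\,\Omega\,[I(r,\theta-2\pi)-I(r,\theta)]\geq0$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:planeNC}]
Let $A_N$ be the event that $X_m\to0$ and $|X_m|\leq r_0$ for all $m\geq N$. Fix $n\geq N$, and put $G=(h^2+s_n^2)^{1/2}$. The function $h$ is comparable to $r$, and $|\nabla(h^2)|\leq Cr$ and $|\nabla^2(h^2)|\leq C$ for $0<r\leq r_0$. So on the disc of radius $r_0$ the gradient of $G$ is bounded by $C$ and has Lipschitz constant at most $C/s_n$. Also $F\cdot\nabla G\geq0$ there. Summing Taylor's inequality over $m\geq n$, we find that on $A_N$
\[
c|X_n|\leq G(X_n)\leq s_n+\Big|\sum_{m\geq n}a_m1\{|X_m|\leq r_0\}\,\nabla G(X_m)\cdot\xi_{m+1}\Big|+\frac C{s_n}\sum_{m\geq n}a_m^2(1+|\xi_{m+1}|^2).
\]
The conditional expectation of the right side given $\FF_n$ is at most $Cs_n$. Moreover $na_ns_n^{k-1}=n^{(k+1)/2-k\gamma}$ is bounded. By Lemma \ref{lem:escape}, $\PP(A_N)=0$ for every $N$.
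\end{pf}

\subsection{Analysis of $X_n$ when $\frac12<\gamma<\frac12+\frac1{2k}$}

We turn to Theorem \ref{thm:planeC}. Write the field \eqref{eq:plane} as $F=F_0+r^{2k+2}x$, and set $\Omega=\epsilon+\sin^2\theta$. The mean flow is
\[
\dot\theta=r^{k-1}\Omega,\qquad\dot r=\tfrac12r^k\Omega_\theta+r^{2k+3}.
\]
In particular $|F|$ is comparable to $r^k$ near $0$. The function $H=r^4/\Omega^2$ is $C^3$ on $\R^2$ and is comparable to $r^4$. It satisfies
\[
F_0\cdot\nabla H=0,\qquad F\cdot\nabla H=4r^{2k+2}H,
\]
so the origin is a global repeller. The next lemma shows that the noise, averaged over a turn, decreases $H$.

\begin{lemma}\label{lem:corr}
If $\epsilon$ is small enough, there are $c_0>0$ and a function $\psi$, smooth on $\R^2\setminus\{0\}$ and homogeneous of degree $3-k$, such that
\[
F_0\cdot\nabla\psi+\tfrac12\Sigma:\nabla^2H=-c_0r^2 .
\]
\end{lemma}

\begin{pf}
Put $g=\Omega^{-2}$ and $j=(k-1)/2$. Let $\Sigma^{rr},\Sigma^{r\theta},\Sigma^{\theta\theta}$ be the entries of $\Sigma$ in the polar frame. Then $\Sigma:\nabla^2H=r^2D(\theta)$, where
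\[
D=\Sigma^{\theta\theta}(g_{\theta\theta}+4g)+6\Sigma^{r\theta}g_\theta+12\Sigma^{rr}g .
\]
Integrating the term $g_{\theta\theta}$ by parts gives
\[
\int_0^{2\pi}D\,\Omega^{-j}d\theta=-2j\int_0^{2\pi}\Sigma^{\theta\theta}\,\Omega_\theta^2\,\Omega^{-j-4}d\theta+O\Big(\int_0^{2\pi}\big(|\Omega_\theta|\Omega^{-j-3}+\Omega^{-j-2}\big)d\theta\Big),
\]
with a constant that does not depend on $\epsilon$. The error term is $O(\epsilon^{-j-2})$. The first integral on the right is at least $c\epsilon^{-j-5/2}$, as one sees from the range $\sqrt\epsilon\leq\theta\leq2\sqrt\epsilon$. So the left side is negative for small $\epsilon$.

There is then a $c_0>0$ such that $-(D/2+c_0)\Omega^{-j}$ has mean zero. Let $\chi$ be a primitive of this function, and put $\psi=H^{(3-k)/4}\chi(\theta)$. Then $F_0\cdot\nabla\psi=r^2\Omega^j\chi_\theta=-r^2(D/2+c_0)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:planeC}]
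Fix $\epsilon$ as in the lemma, and work with the truncated process. Let $\ell_n=a_n^{1/(k+1)}$. Since $\frac12<\gamma<\frac12+\frac1{2k}$, there is $\eta>0$ with
\[
n^\eta s_n^2\to0,\qquad n^\eta\ell_n^2/s_n^2\to0 .
\]
Put $B_n=n^\eta s_n^2\ell_n^2$. On the set $\{H\leq B_n\}$ we have, uniformly,
\begin{equation}\label{eq:small}
r^2=o(\ell_n),\qquad r^2=o(s_n^2).
\end{equation}

Let $\zeta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\psi_n=a_n\zeta(r/\ell_n)\psi$. The function $\psi$ is homogeneous of degree $3-k\leq0$, and $a_n=\ell_n^{k+1}$. Therefore
\[
|\nabla^j\psi_n|\leq C\ell_n^{4-j}\quad(0\leq j\leq3),\qquad|x\cdot\nabla\psi_n|\leq Cr^4,\qquad|\psi_{n+1}-\psi_n|\leq C\ell_n^4/n .
\]
Define $\Phi_n=H+\psi_n+C_0\ell_n^4$, with $C_0$ so large that $H\leq\Phi_n\leq H+2C_0\ell_n^4$.

Suppose that $H(X_n)\leq B_n$, and let $r=|X_n|$. We claim that
\[
F_0\cdot\nabla\psi_n+\frac{a_n}2\Sigma:\nabla^2H+c_0a_nr^2=O(a_n\ell_n^2).
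\]
For $r\geq2\ell_n$ the left side vanishes by Lemma \ref{lem:corr}. For $r\leq2\ell_n$ each of its three terms is $O(a_n\ell_n^2)$. Next, the part $r^{2k+2}x$ of the field contributes $O(r^{2k+6})$ to $\mathcal L_n\Phi_n$, and this is $o(a_nr^2)$ by \eqref{eq:small}. The Hessian of $\psi_n$ contributes $O(a_n\ell_n^2)$.

We apply Lemma \ref{lem:taylor} with $D_j=C(r+\ell_n)^{4-j}$. Its error term is $o(a_n^2r^2)+O(a_n^2\ell_n^2)$. Since $1/n=a_n^2/s_n^2$, we also have
\[
\sup|\Phi_{n+1}-\Phi_n|=O(a_n^2\ell_n^2),\qquad \Phi_n(X_n)/n=o(a_n^2r^2)+O(a_n^2\ell_n^2).
\]
Thus, for large $n$,
\[
E(\Phi_{n+1}(X_{n+1})|\FF_n)\leq\Phi_n(X_n)-\tfrac12c_0a_n^2r^2+Ca_n^2\ell_n^2 .
\]
Now $B_n/B_{n+1}=1+O(1/n)$ and $a_n^2\ell_n^2/B_n=n^{-1-\eta}$. It follows that
\[
E\Big(\frac{\Phi_{n+1}(X_{n+1})}{B_{n+1}}\Big|\FF_n\Big)\leq\frac{\Phi_n(X_n)}{B_n}+Cn^{-1-\eta}\qquad\text{on }\{H(X_n)\leq B_n\}.
\]
Stop the process at the first $n\geq N$ with $H(X_n)>B_n$. At that time $\Phi_n(X_n)/B_n>1$. If $|X_N|\leq\ell_N$, optional stopping shows that the conditional probability of ever stopping is at most $C\ell_N^4/B_N+CN^{-\eta}$, which tends to $0$. If the process is never stopped then $X_n\to0$, because $B_n\to0$.
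\end{pf}

\section{The model in higher dimensions}\label{sec:high}

\subsection{Analysis of $X_n$ when $na_n$ is bounded}

\begin{pf}[Proof of Theorem \ref{thm:dich}, part 1]
Let $\alpha=\sup_n na_n$, so that $s_n$ is comparable to $n^{-1/2}$. Let $\phi_t$ be the flow of $-F$. The origin is stable for $\phi_t$, so no eigenvalue of $DF(0)$ has negative real part. Hence there is an inner product for which $\langle DF(x)z,z\rangle\geq-\langle z,z\rangle/(4\alpha)$ for all $z$ and all $x$ near $0$. By stability and Gronwall's inequality, there is a ball $U'$ about $0$ such that
\[
|\phi_t(x)-\phi_t(x')|\leq Ce^{t/(4\alpha)}|x-x'|\qquad(x,x'\in U',\ t\geq0).
\]
Choose a smaller ball $U$ with $\phi_t(U)\subset U'$ for all $t\geq0$.

Put $R_n=\sum_{m\geq n}a_m\xi_{m+1}$ and $Y_n=X_n+R_n$. Then $R_n\to0$ a.s., and $Y_{n+1}=Y_n+a_nF(X_n)$. Let $A_N$ be the event that $X_m,Y_m\to0$ and $X_m,Y_m\in U$ for all $m\geq N$. On $A_N$, for $j\geq N$,
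\[
|\phi_{a_j}(Y_{j+1})-Y_j|\leq Ca_j(|R_j|+a_j).
\]
Let $t_n=\sum_{m<n}a_m$, so that $t_j-t_n\leq\alpha(1+\log(j/n))$ for $j\geq n$. By telescoping, on $A_N$ and for $m>n\geq N$,
\[
|Y_n-\phi_{t_m-t_n}(Y_m)|\leq C\sum_{j\geq n}(j/n)^{1/4}a_j(|R_j|+a_j).
\]
As $m\to\infty$ we have $Y_m\to0$, and so $\phi_{t_m-t_n}(Y_m)\to0$ by stability. Therefore, on $A_N$,
\[
|X_n|\leq W_n:=|R_n|+C\sum_{j\geq n}(j/n)^{1/4}a_j(|R_j|+a_j).
\]
For $j\geq n$ we have $E(|R_j|\,|\FF_n)\leq Cj^{-1/2}$, so $E(W_n|\FF_n)\leq Cn^{-1/2}$. Lemma \ref{lem:escape} with $k=1$ gives $\PP(A_N)=0$ for every $N$.
\end{pf}

\subsection{Analysis of the mean flow}

All the remaining examples belong to one family. For $x\neq0$ let $p_i=u_i/S$, so that $p=(p_1,p_2,p_3)$ lies in the standard simplex. Define
\begin{gather*}
q=p_1p_2+p_2p_3+p_3p_1,\qquad g_i=p_{i+1}-2p_{i-1}+q,\\
b=q-9p_1p_2p_3=\sum_ip_i(p_{i+1}-p_{i-1})^2 .
\end{gather*}
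Thus $0\leq b\leq q\leq1/3$, and $b$ vanishes exactly at the three vertices and the center of the simplex. Direct computation gives
\begin{equation}\label{eq:ident}
\sum_ip_ig_i=0,\qquad-\sum_ig_i=\sum_ip_{i+1}g_i=1-3q=\frac32\sum_i\Big(p_i-\frac13\Big)^2 .
\end{equation}

Let $f$ be $C^\infty$ on $[0,\infty)$ and positive on $(0,\infty)$, with $f(0)=0$ and $0\leq f'\leq1$. Put
\[
\varphi(S)=\exp\int_1^S\frac{ds}{f(s)} .
\]
The derivatives of $\log S$ and of $\log f$ are both at most $1/f$, which is the derivative of $\log\varphi$. So $\varphi$ is an increasing bijection of $(0,\infty)$, and
\begin{equation}\label{eq:phi}
\frac S\sigma\leq\frac{\varphi(S)}{\varphi(\sigma)}\quad(\sigma\leq S),\qquad S\geq f(S)\geq f(1)\varphi(S)\quad(S\leq1).
\end{equation}
We consider the field given by $F(0)=0$ and
\begin{equation}\label{eq:family}
F_i(x)=S^3\Big[6g_i+\frac{f(S)}S\big(\varphi(S)-b\big)\Big]x_i .
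\end{equation}
For $f(S)=S$ we have $\varphi(S)=S$, and \eqref{eq:family} is the field \eqref{eq:nine}.

Set $v=\varphi(S)$, and change time by $d\tau=2S^3dt$. Along the flow, a prime will denote $d/d\tau$. By the first identity in \eqref{eq:ident}, the mean flow satisfies
\begin{equation}\label{eq:reduced}
p_i'=6p_ig_i,\qquad(\log v)'=v-b .
\end{equation}

\begin{prop}\label{prop:rep}
For the field \eqref{eq:family} the origin is a global repeller.
\end{prop}

The proof rests on the following estimate, which expresses the slowing down of the cycle.

\begin{lemma}\label{lem:slow}
Every solution of $p_i'=6p_ig_i$ in the simplex satisfies $\int_0^Tb\,d\tau\leq\log(1+T)+O(1)$. The constant may depend on the solution.
\end{lemma}

\begin{pf}
The center is an equilibrium at which $b=0$. The edge $p_3=0$ is invariant, and on it $p_1'\geq6q$. So $\int_0^\infty b\,d\tau\leq1$ there, and the same holds on the other two edges.

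Every other solution stays in the interior. Put
\[
\lambda_i=-\log p_i,\qquad\Lambda=\sum_i\lambda_i,\qquad\Psi=\sum_ip_{i+1}\lambda_i,
\]
so that $0\leq\Psi\leq\Lambda$. By \eqref{eq:ident}, $\Lambda'=6(1-3q)\in[0,6]$. The center is the unique minimum of $\Lambda$, so the solution stays away from the center. Hence $\Lambda'\geq c$ for some $c>0$.

We have $p_{i+1}g_{i+1}\geq p_{i+1}p_{i-1}-2p_i\geq q-3p_i$, and $\sum_ip_i\lambda_i\leq\log3$. Therefore
\[
\frac{\Psi'}6=\sum_ip_{i+1}g_{i+1}\lambda_i-\sum_ip_{i+1}g_i\geq q\Lambda-3\log3-1,
\]
and
\[
\frac16\Big(\frac\Psi\Lambda\Big)'\geq q-\frac{3\log3+2}\Lambda\geq q-\frac6\Lambda .
\]
Integrating, we obtain
\begin{equation}\label{eq:q}
\int_0^Tq\,d\tau\leq\frac16+\int_0^T\frac{6\,d\tau}\Lambda .
\end{equation}
Since $\Lambda'\geq c$, the right side is $O(\log T)$ as $T\to\infty$. The identity $\Lambda'=6-18q$ then gives $\Lambda(T)=6T+O(\log T)$. Substituting this into \eqref{eq:q} yields $\int_0^Tq\,d\tau\leq\log(1+T)+O(1)$. This suffices, because $b\leq q$.
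\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:rep}]
Put $B(\tau)=\int_0^\tau b$. The integral $\int_0^Te^{-B(\tau)}d\tau$ is a continuous function of $p(0)$. By Lemma \ref{lem:slow} it increases to infinity with $T$, for every $p(0)$. By compactness, its minimum $m(T)$ over the simplex also tends to infinity.

By \eqref{eq:reduced}, $1/v$ solves the linear equation $(1/v)'=b/v-1$. Hence
\[
\frac1{v(0)}=\frac{e^{-B(T)}}{v(T)}+\int_0^Te^{-B(\tau)}d\tau .
\]
So $v$ becomes infinite at a finite positive value of $\tau$. Applying the same formula on $[-T,0]$ gives
\[
v(-T)\leq\min\{1/m(T),\ e^Tv(0)\}\qquad(T>0).
\]
The first bound shows that every solution tends to $0$ in backward time. The two bounds together show that $\sup_{T>0}v(-T)\to0$ as $v(0)\to0$, uniformly in $p(0)$. This is stability in backward time.
\end{pf}

\subsection{Analysis of $X_n$ when $na_n\to\infty$}

Theorem \ref{thm:main} and part 2 of Theorem \ref{thm:dich} will both follow from the next result.

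\begin{thm}\label{thm:family}
Let $F$ be given by \eqref{eq:family}. Suppose that the step sizes are regular and that
\begin{equation}\label{eq:cond}
na_n\,\big[\varphi^{-1}(1/\log n)\big]^3\to\infty .
\end{equation}
Then the origin traps the process, with $\rho_N^2=\varphi^{-1}(\delta/\log N)$ for some $\delta>0$.
\end{thm}

When $v$ is small, $\log v$ decreases along the flow except near the four zeros of $b$. We add to $\log v$ a correction that decreases near those zeros, using the fact that each of them is unstable. Define
\[
y_0=1-27p_1p_2p_3,\qquad y_i=p_i\quad(i=1,2,3).
\]
Let $z_0$ be the center of the simplex. For $i=1,2,3$, let $z_i$ be the vertex at which $p_{i+1}=1$. Then $y_i'\geq cy_i$ near $z_i$. For $i\geq1$ this holds because $g_i(z_i)=1$. For $i=0$ it follows from \eqref{eq:ident}, since $y_0'=6(1-y_0)(1-3q)$ and $y_0=O(|p-z_0|^2)$.

Choose smooth functions $\chi_0,\dots,\chi_3$ of $p$ with values in $[0,1]$ and disjoint supports, such that $\chi_i=1$ near $z_i$ and $y_i'\geq cy_i$ on the support of $\chi_i$. Because $b$ is positive away from the points $z_i$,
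\begin{equation}\label{eq:chi}
\sum_i|\chi_i'|\leq Cb,\qquad\sum_i\chi_i\geq1-Cb .
\end{equation}
We regard $y_i$ and $\chi_i$ as smooth functions of $x\neq0$, homogeneous of degree zero.

\begin{lemma}\label{lem:log}
For $0<w\leq1$ put $h_i=-\log(y_i+w)$ and $\vartheta_i=y_i/(y_i+w)$. With constants that do not depend on $w$ or $n$,
\[
|\nabla^jh_i|\leq C(Sw)^{-j/2}\quad(j=1,2,3),\qquad\Sigma_n:\nabla^2h_i\leq\frac{-c+C\vartheta_i}{Sw}.
\]
\end{lemma}

\begin{pf}
By homogeneity we may take $S=1$. We drop the index $i$. Since $y$ is smooth and nonnegative, $|\nabla y|^2\leq Cy$. The first bound follows from this and the chain rule.

At a zero of $y$, the Hessian $\nabla^2y$ is positive semidefinite and nonzero. This is clear for $y=|x_i|^2/S$. For $y_0$ it holds because $y_0$ has a non-degenerate minimum at $z_0$, and $x\mapsto p$ is a submersion where no block of $x$ vanishes. By compactness, $\Sigma_n:\nabla^2y\geq c-Cy$ on the unit sphere. Hence
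\[
\Sigma_n:\nabla^2h=-\frac{\Sigma_n:\nabla^2y}{y+w}+\frac{\nabla y\cdot\Sigma_n\nabla y}{(y+w)^2}\leq-\frac c{y+w}+C\vartheta+\frac{C\vartheta}{y+w}.
\]
The second bound follows, since $1/(y+w)=(1-\vartheta)/w$ and $w\leq1$.
\end{pf}

We will choose constants $\kappa\in(0,\frac12]$, $K\geq1$, $A>2$ and $\delta\in(0,1)$, in this order. Put
\[
v_n=\frac\delta{L_n},\qquad\sigma_n=\varphi^{-1}(v_n),\qquad w_n=\frac{Ka_n}{\sigma_n^4},\qquad\mathcal B_n=\{x:\ v_n\leq v(x)\leq Av_n\},
\]
and define, for $x\neq0$,
\[
\Phi_n=\log\frac v{v_n}+\frac\kappa{L_n}\sum_{i=0}^3\chi_ih_i,\qquad h_i=-\log(y_i+w_n).
\]
By \eqref{eq:phi}, $\sigma_n\geq c/L_n$. So for large $n$ we have $a_1/n\leq w_n\leq1$ and $|h_i|\leq2L_n$. In particular
\begin{equation}\label{eq:close}
|\Phi_n-\log(v/v_n)|\leq1 .
\end{equation}

\begin{lemma}\label{lem:super}
There are $\kappa$, $K$ and $\mu>0$ with the following property. For every $A>2$ there is $\delta>0$ such that, for all large $n$, the truncated process satisfies
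\[
E\big(e^{t\Phi_{n+1}(X_{n+1})}\big|\FF_n\big)\leq e^{t\Phi_n(X_n)}\qquad\text{whenever }X_n\in\mathcal B_n\text{ and }0\leq t\leq\mu L_n .
\]
\end{lemma}

\begin{pf}
In this proof the constants $c,C$, with or without subscripts, do not depend on $A$ or $\delta$. The terms $o(\cdot)$ and $O(\cdot)$, and the meaning of ``large $n$'', may depend on them. Write $a=a_n$, and at the point $X_n\in\mathcal B_n$ put
\[
\nu=\frac a{Sw_n}=\frac{\sigma_n^4}{KS}.
\]
By \eqref{eq:phi}, $\sigma_n\leq S\leq A\sigma_n$ and $\sigma_n\geq\delta\varphi^{-1}(1/L)$. Together with \eqref{eq:cond}, this gives
\begin{equation}\label{eq:nu}
\frac{S^3}{KA^4}\leq\nu\leq\frac{S^3}K,\qquad\frac1\nu=O(L^3),\qquad\frac1n=o(a\nu).
\end{equation}

\emph{Derivatives.} Consider the ball of radius $2aL^2$ about $X_n$. On it $S$ varies by a factor $1+o(1)$, and $1/S$ and $1/f(S)$ are $O(L)$ by \eqref{eq:phi}. So the first three derivatives of $\log v$ and of the $\chi_i$ are at most $L^{O(1)}$ there. On the other hand, $\nu/a$ grows at least like a power of $n$. Lemma \ref{lem:log} therefore gives, on this ball and for large $n$,
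\begin{equation}\label{eq:der}
|\nabla^j\Phi_n|\leq\frac CL\Big(\frac\nu a\Big)^{j/2}\quad(j=1,2,3),\qquad a\nabla^2\Phi_n=\frac{\kappa a}L\sum_i\chi_i\nabla^2h_i+o\Big(\frac\nu L\Big).
\end{equation}

\emph{Dependence on $n$.} By \eqref{eq:phi}, $0\leq\log(\sigma_n/\sigma_{n+1})\leq\log(v_n/v_{n+1})\leq1/(nL)$. By regularity of the steps, $|\log(w_{n+1}/w_n)|\leq C/n$. Hence, at every $x\neq0$,
\begin{equation}\label{eq:time}
|\Phi_{n+1}-\Phi_n|\leq\frac C{nL}=o\Big(\frac{a\nu}L\Big).
\end{equation}

\emph{The drift.} Let $\Theta=\sum_i\chi_i\vartheta_i$. We use \eqref{eq:reduced}, \eqref{eq:chi}, the bound $|h_i|\leq2L$, and the inequality $y_i'\geq cy_i$ on the support of $\chi_i$. They give the first estimate below. The second follows from Lemma \ref{lem:log}, \eqref{eq:chi} and \eqref{eq:der}:
\begin{align*}
F\cdot\nabla\Phi_n&\leq2S^3\Big(v-b+C_1\kappa b-\frac{c_1\kappa}L\Theta\Big),\\
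\frac a2\,\Sigma_n:\nabla^2\Phi_n&\leq\frac{\kappa\nu}L\big(-c_1+C_1b+C_1\Theta\big)+o\Big(\frac\nu L\Big).
\end{align*}
Here $c_1\leq1\leq C_1$ do not depend on $\kappa$ or $K$ either. Choose $\kappa=1/(2C_1)$ and $K=C_1/c_1$, and add the two estimates. Since $\nu\leq S^3/K$, the terms containing $\Theta$ have a nonpositive sum, and so do the terms containing $b$.

Given $A$, choose $\delta=c_1\kappa/(8KA^5)$. By \eqref{eq:nu}, $2S^3v\leq2KA^5\delta\nu/L=c_1\kappa\nu/(4L)$. We conclude that
\[
\mathcal L_n\Phi_n(X_n)\leq-\Big(\frac34c_1\kappa-o(1)\Big)\frac\nu L .
\]

\emph{Conclusion.} Let $Z=\Phi_{n+1}(X_{n+1})-\Phi_n(X_n)$. Since $\sup_{\mathcal B_n}|F|\to0$ and $a\nu\to0$, \eqref{eq:der} shows that the error term in Lemma \ref{lem:taylor} is $o(a\nu/L)$. Using also \eqref{eq:time}, we obtain for large $n$
\[
E(Z|\FF_n)\leq-\frac{c_1\kappa}2\,\frac{a\nu}L,\qquad E(Z^2|\FF_n)\leq C_2\frac{a\nu}{L^2},\qquad|Z|\leq\frac1L .
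\]
Put $\mu=\min\{1,c_1\kappa/(2C_2)\}$. For $0\leq t\leq\mu L$ we have $e^{tZ}\leq1+tZ+t^2Z^2$, and the right side has conditional expectation at most $1$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:family}]
Take $\kappa,K,\mu$ from Lemma \ref{lem:super}. Choose $A$ with $\mu(\log A-3)\geq2$, and then take the corresponding $\delta$. Let $N$ be large, and consider the truncated process on the event $\{v(X_N)\leq v_N\}$.

If $v(X_{m-1})\leq v_{m-1}$ for some $m>N$, then $v(X_m)\leq2v_m$. Indeed, $S(X_m)\leq\sigma_{m-1}+O(a_mL_m^2)$, and the derivative of $\log\varphi$ is $O(L_m)$ on $[\sigma_{m-1},1]$. So if $v(X_n)>Av_n$ for some $n>N$, then for some $m>N$ the following event $E_m$ occurs: $v_m\leq v(X_m)\leq2v_m$, and at the first $n>m$ with $X_n\notin\mathcal B_n$ we have $v(X_n)>Av_n$.

On $\{v_m\leq v(X_m)\leq2v_m\}$, consider $\exp(\mu L_m\Phi_n(X_n))$ for $n\geq m$, stopped at the first $n$ with $X_n\notin\mathcal B_n$. By Lemma \ref{lem:super} this is a nonnegative supermartingale. By \eqref{eq:close}, $\Phi_m(X_m)\leq2$, while on $E_m$ we have $\Phi_n(X_n)\geq\log A-1$ at the stopping time. Hence
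\[
\PP(E_m|\FF_N)\leq\exp\big(-\mu L_m(\log A-3)\big)\leq m^{-2}.
\]
With conditional probability at least $1-1/N$, none of the events $E_m$ occurs. In that case $v(X_n)\leq Av_n$ for all $n\geq N$, and so $X_n\to0$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Take $f(S)=S$, so that $\varphi(S)=S$. Condition \eqref{eq:cond} reads $na_n/(\log n)^3\to\infty$. Apply Proposition \ref{prop:rep} and Theorem \ref{thm:family}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:dich}, part 2]
By the same two results, it is enough to choose $f$ so that \eqref{eq:cond} holds and \eqref{eq:family} has the stated regularity. Note that $S^3g_i$ and $S^3b$ are polynomials in $x$.

Suppose first that $na_n\geq(\log n)^\eta$. Take an integer $m>3/\eta$, and let $f(S)=S/m$. Then $\varphi(S)=S^m$, the field is a polynomial, and \eqref{eq:cond} holds.

In the general case, let $\beta$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $f(S)=\sum_{j\geq0}c_j\beta(2^jS)$. If the numbers $c_j>0$ are small enough and decrease fast enough, then $f$ is smooth, $0\leq f'\leq1$, and $f$ and all its derivatives vanish at $0$. Moreover,
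\[
\varphi(2^{-j-1})\leq\exp\Big(-2^{-j-1}\Big/\sum_{i\geq j}c_i\Big).
\]
So the values $\varphi(2^{-j-1})$ can be made smaller than any prescribed positive sequence. Each interval $(2^{-j-2},2^{-j-1}]$ contains $(na_n)^{-1/4}$ for only finitely many $n$. We can therefore arrange that $\varphi((na_n)^{-1/4})\leq1/\log n$ for all large $n$. The left side of \eqref{eq:cond} is then at least $(na_n)^{1/4}$, which tends to infinity.

It remains to check smoothness at the origin. Since $f'(S)\to0$ as $S\to0$, for every $\varepsilon>0$ we have $(\log f)'\leq\varepsilon(\log\varphi)'$ near $0$. Hence $f\geq c_\varepsilon\varphi^\varepsilon$ on $(0,1]$. By induction from $\varphi'=\varphi/f$, the $m$-th derivative of $\varphi$ is $O(\varphi f^{-m})$, and so it tends to $0$ as $S\to0$. Thus $\varphi$ and $f(S)/S$ are smooth on $[0,\infty)$, and $F$ is $C^\infty$.
\end{pf}

\noindent\textbf{Remark:} Theorem \ref{thm:planeNC} itself fails in $\R^6$. Identify each of the three blocks with $\mathbb C$, and add $\sqrt{-1}\,S^3x$ to the field \eqref{eq:nine}. The new term is orthogonal to the old field, so $|F(x)|$ becomes comparable to $|x|^7$ near $0$. The derivatives of the $u_i$ along the flow are unchanged. The proofs above use only these derivatives and the fact that $F(x)\to0$ as $x\to0$. So the origin is still a global repeller, and it traps the process for every $\gamma\in(0,1)$.

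\begin{thebibliography}{ZLSU22}

\bibitem[AKM12]{AKM12} A. Athreya, T. Kolba and J. C. Mattingly. Propagating Lyapunov functions to prove noise-induced stabilization. \emph{Electron. J. Probab.} 17, 2012.

\bibitem[Bak11]{Bak11} Y. Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields} 150, 2011.

\bibitem[BD96]{BD96} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.

\bibitem[Ben99]{Ben99} M. Bena\"{\i}m. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem[Ben16]{Ben16} M. Bena\"{\i}m. On strict convergence of stochastic gradients. arXiv:1610.03278, 2016.

\bibitem[BH96]{BH96} M. Bena\"{\i}m and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations} 8, 1996.

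\bibitem[BuH80]{BuH80} F. H. Busse and K. E. Heikes. Convection in a rotating layer: a simple case of turbulence. \emph{Science} 208, 1980.

\bibitem[GH88]{GH88} J. Guckenheimer and P. Holmes. Structurally stable heteroclinic cycles. \emph{Math. Proc. Cambridge Philos. Soc.} 103, 1988.

\bibitem[HM15]{HM15} D. P. Herzog and J. C. Mattingly. Noise-induced stabilization of planar flows I. \emph{Electron. J. Probab.} 20, 2015.

\bibitem[Kar18]{Kar18} K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.

\bibitem[KY03]{KY03} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[LH26]{LH26} S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

\bibitem[LPT04]{LPT04} D. Lamberton, G. Pag\`es and P. Tarr\`es. When can the two-armed bandit algorithm be trusted? \emph{Ann. Appl. Probab.} 14, 2004.

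\bibitem[ML75]{ML75} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.} 29, 1975.

\bibitem[Pem90]{Pem90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem[Pem91]{Pem91} R. Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.} 113, 1991.

\bibitem[RT23]{RT23} O. Raimond and P. Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

\bibitem[Sch93]{Sch93} M. Scheutzow. Stabilization and destabilization by noise in the plane. \emph{Stochastic Anal. Appl.} 11, 1993.

\bibitem[SH90]{SH90} E. Stone and P. Holmes. Random perturbations of heteroclinic attractors. \emph{SIAM J. Appl. Math.} 50, 1990.

\bibitem[Tar00]{Tar00} P. Tarr\`es. Pi\`eges r\'epulsifs. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 330, 2000.

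\bibitem[ZLSU22]{ZLSU22} L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. ICLR 2022; arXiv:2107.11774.

\end{thebibliography}
\end{document}
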